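# On the Existence of Adversarial Bayes Classifiers That Are Pseudo-Certifiably Robust on Both Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Frank and Mohri proved that the adversarial zero-one risk on $\mathbb R^d$ has a minimizer when one of the two classes has a density. They also found one minimizer that is pseudo-certifiably robust, meaning that it is a union of balls of a fixed radius, and another whose complement is. We ask when a single minimizer can have both properties, and we answer this question for every $\ell_p$ norm in every dimension $d\ge2$. For $1<p<\infty$ and perturbation radius $\epsilon$, every distribution has a Borel minimizer such that both decision regions are unions of $\ell_p$ balls of radius $c_p\,d^{-(p+1)/(p-1)}\epsilon$. For $p=1$ and $p=\infty$, there are distributions with smooth densities for which no positive radius is possible. The same failure occurs for a generic norm when $d\ge3$, so the positive result does not follow from smoothness and strict convexity.

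## 1 Introduction

A small change to an input can alter the prediction of a neural network (Szegedy et al., 2013). The adversarial zero-one loss accounts for this by counting an input as an error whenever some point within distance $\epsilon$ of it is misclassified. A minimizer of the resulting risk is called an *adversarial Bayes classifier*. Such minimizers are rarely unique, and some are very irregular. It is therefore useful to know how much regularity one can require without giving up optimality.

The main theorem of Awasthi, Frank and Mohri (2021) gives a first answer. It provides a minimizer $A$ that is a union of closed $\epsilon$-balls, a property they call *pseudo-certifiable robustness*. It also provides a minimizer whose complement has this property. These are usually different sets, and each controls only one label: the complement of a union of balls can have cusps and arbitrarily small components.

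Can one minimizer be pseudo-certifiably robust for both labels, at a radius that does not depend on the distribution? We show that for $\ell_p$ perturbations in dimension $d\geq 2$ it can exactly when $1<p<\infty$.

There are two difficulties. First, the regions on which optimality forces the two labels may touch along a complicated set, so there is no margin in which to smooth the decision boundary. Second, for $p\ne2$ the curvature of the $\ell_p$ sphere vanishes or blows up on the coordinate hyperplanes, and Euclidean results do not transfer. For $p<2$ an $\ell_p$ ball is not a union of Euclidean balls of any fixed radius. For $p>2$ a Euclidean ball is not a union of $\ell_p$ balls of any fixed radius. Our main tool is a rounding of the coordinates that are close to degenerate, on a grid whose mesh adapts to the local gap between the two forced regions.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorem and derives it from three lemmas. Section 5 treats measurability and proves the first lemma. Section 6 states the negative results for other norms. Appendix A collects $\ell_p$ estimates, Appendices B and C prove the other two lemmas, and Appendix D constructs the counterexamples.

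## 2 Related Work

Existence alone is now well understood. Bhagoji et al. (2019) and Pydi and Jog (2021) relate the optimal risk to optimal transport. Frank and Niles-Weed (2023) and García Trillos et al. (2023) obtain Borel minimizers for closed balls without absolute continuity, and Bungert et al. (2023) treat open balls. We claim no novelty for existence itself.

Less is known about regularity on both sides. For the Euclidean norm, Bungert et al. (2023) construct a minimizer whose boundary is locally a $C^{1,1/3}$ graph, and they leave non-Euclidean distances to future work. They also give an example in which both decision regions cannot be unions of balls of the full radius $\epsilon$. In dimension one, Frank (2024) shows that absolutely continuous distributions have minimizers for which both regions consist of intervals longer than $2\epsilon$. Morris et al. (2026) bound the Hausdorff distance from a minimizer to the Bayes classifier for every norm, and remark that the regularity of minimizers is not well understood. Their arguments avoid assuming it.

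The underlying geometric problem is related to Ilmanen's (1993) interposition lemma. Fathi and Zavidovique (2010) use that lemma to separate closed subsets of a Riemannian manifold by a $C^{1,1}$ hypersurface. Their hypersurface is a regular level set and comes with no uniform radius. Bernard (2010) proves the lemma by the regularization of Lasry and Lions (1986), and Kryštof (2018) extends it to $C^{1,\omega}$ functions on normed spaces. A modulus of continuity for the normal does not supply tangent $\ell_p$ balls when $p\neq 2$. Lewicka and Peres (2020) study the regularity that follows from two-sided ball conditions, including in $L^p$.

Our proof borrows several ideas. Dilating a set and then its complement is the set version of Lasry–Lions regularization, and we use an $\ell_p$ form of Federer's (1959) reach. Section 5 uses the submodularity of the risk observed by Bungert et al. (2023). The inequalities in Lemma 4 are standard in the theory of the $p$-Laplacian (see Diening and Ettwein, 2008). Our rounding combines Whitney-type scales with the one-third shift of dyadic grids from harmonic analysis (see Okikiolu, 1992).

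## 3 Problem Setup

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and $\epsilon>0$. We write $B_r(x)$ and $\overline{B_r(x)}$ for open and closed balls, $d_S(x)$ for the distance from $x$ to $S$, and $A^C$ for the complement of $A$. Set
$$A^\epsilon=\bigcup_{a\in A}\overline{B_\epsilon(a)},\qquad A^{-\epsilon}=((A^C)^\epsilon)^C .$$

A distribution is a pair of Borel measures $\mathbb P_0,\mathbb P_1$ of total mass one, describing the labels $-1$ and $+1$. A classifier is the set $A$ on which it predicts $+1$. Its adversarial risk is
$$R^\epsilon(A)=\mathbb P_0^*(A^\epsilon)+\mathbb P_1^*\big((A^C)^\epsilon\big),\tag{1}$$
where the star denotes outer measure. This is the usual risk whenever the two sets are measurable for the completed measures. An *adversarial Bayes classifier* is a minimizer of (1) over all subsets of $\mathbb R^d$.

## 4 Main Results

**Definition 1.** A set is *pseudo-certifiably robust with radius $r$* if it is a union of closed balls of radius $r$. We say that $A$ is *two-sided with radius $r$* if both $A$ and $A^C$ have this property.

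The first notion is that of Awasthi et al. (2021). The empty union is allowed, and both properties pass to smaller radii.

**Theorem 1.** *Let $\mathbb P_0,\mathbb P_1$ be any distribution on $\mathbb R^d$ and let $\epsilon>0$.*

*(a) For every norm, there is a Borel adversarial Bayes classifier that is pseudo-certifiably robust with radius $\epsilon$, and there is one whose complement is.*

*(b) For the $\ell_p$ norm with $1<p<\infty$, there is a Borel adversarial Bayes classifier that is two-sided with radius*
$$c_p\,d^{-\frac{p+1}{p-1}}\,\epsilon ,$$
*where $c_p>0$ depends only on $p$.*

Part (a) is the theorem of Awasthi et al. without absolute continuity, and is essentially known from the works cited in Section 2. Part (b) is the new result. Theorem 2 in Section 6 shows that its range of $p$ cannot be enlarged.

Some reduction of the radius is necessary in (b). One cannot keep the radius $\epsilon$ even for one prescribed label.

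**Example 1.** Let $d\ge2$, $1<p<\infty$, $\epsilon=1$ and $S=\{\pm e_1/2\}$. Let $\mathbb P_1$ consist of two atoms on $S$, and let $\mathbb P_0$ have a density that is positive exactly on $\{d_S>2\}$. The set $S^1$ has risk zero, so every minimizer $A$ has risk zero and contains $S^1$.

If $\overline{B_1(o)}\subset A$, then $\overline{B_2(o)}\subset S^2$. Testing the points $o\pm2e_j$ for $j\ge2$ gives first $o_j=0$ and then $o_1=\pm1/2$. Thus $S^1$ is the only minimizer that is a union of unit balls.

Its complement is not a union of $r$-balls for any $r>0$. Otherwise a limit of such balls would be tangent to both unit spheres at $(1-2^{-p})^{1/p}e_2$, where their normals differ.

### 4.1 Proof strategy

The proof has three steps.

1. Reduce optimality to containing one union of $\epsilon$-balls and avoiding another.
2. Enlarge the first union to a set whose nearest points, seen from any nearby point outside it, lie in a single orthant.
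3. Use this property to separate the two unions by a set of positive reach, and then dilate that set.

**Lemma 1.** *For every norm and every distribution, there are $\sigma$-compact sets $S,T$ with $S^\epsilon\cap T^\epsilon=\emptyset$ such that every $A$ with $S^\epsilon\subset A\subset(T^\epsilon)^C$ is an adversarial Bayes classifier.*

This lemma is proved in Section 5. In the next two lemmas the norm is $\ell_p$ with $1<p<\infty$, and $q=p/(p-1)$. A *separated pair* is a pair of nonempty closed sets $S,T$ with $\|s-t\|\ge2$ for all $s\in S$ and $t\in T$.

**Lemma 2.** *There is a number $h_0=c(p)\,d^{-q}\in(0,1]$ such that every separated pair admits a closed set $E$ with*
$$\{d_S\le1\}\subset E\subset\{d_T\ge1\}$$
*and the following property. If $0<d_E(b)\le h_0$ and $a,a'\in E$ are both nearest to $b$, then $(a_i-b_i)(a'_i-b_i)\ge0$ for every $i$.*

The proof is in Appendix B. We say that a closed set $N$ has *reach at least $\rho$* if, for every $x\notin N$ and every $b\in N$ nearest to $x$,
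$$B_\rho\Big(b+\rho\,\frac{x-b}{\|x-b\|}\Big)\cap N=\emptyset .$$
These balls increase with $\rho$, so the property passes to smaller $\rho$.

**Lemma 3.** *There is a number $\rho=c(p)\,d^{-(p+1)/(p-1)}\in(0,1]$ such that every separated pair admits a closed set $N$ of reach at least $\rho$ with*
$$\{d_T\le1\}\subset N\subset\{d_S\ge1\}.$$

Appendix C derives this from Lemma 2.

**Remark 1.** Let $|\sigma|\le1/2$. If $h_0$ and $\rho$ are halved, both lemmas hold with the threshold $1$ replaced by $1+\sigma$ for $d_S$ and by $1-\sigma$ for $d_T$. To see this, apply them to the sets $\{d_S\le\frac12+\sigma\}$ and $\{d_T\le\frac12-\sigma\}$ scaled by a factor of two, and use $d_{\{d_S\le u\}}=(d_S-u)_+$.

### 4.2 Formal Proof of Theorem 1

Take $S,T$ from Lemma 1. The sets $S^\epsilon$ and $T^\epsilon$ are $\sigma$-compact, so $S^\epsilon$ and $(T^\epsilon)^C$ prove (a).

For (b), rescale so that $\epsilon=1$. If $S$ or $T$ is empty, take $A=\emptyset$ or $A=\mathbb R^d$, respectively. Otherwise their closures form a separated pair. Put $r=\rho/4$. Lemma 3 and Remark 1 give a closed set $N$ of reach at least $2r$ with
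$$\{d_T\le1-r\}\subset N\subset\{d_S\ge1+r\}.$$
In particular $d_N\ge r$ on $S^1$ and $d_N\le r$ on $T^1$. Define
$$A=\{d_N>r\}\cup S^1 .$$
This Borel set contains $S^1$ and misses $T^1$, so it is an adversarial Bayes classifier. Moreover, $\{d_N>r\}\subset A\subset\{d_N\ge r\}$.

We claim that for every $x$ there is a point $o$ with $\|x-o\|\le r$ such that all of $B_r(o)$ has the same label as $x$. Let $b\in N$ be nearest to $x$.

- If $x\notin A$, take $o=b$.
- If $x\in A$ and $d_N(x)\ge2r$, take $o=x$.
- If $x\in A$ and $d_N(x)<2r$, take $o=b+2r(x-b)/\|x-b\|$. The reach bound gives $d_N(o)\ge2r$, and $\|x-o\|=2r-d_N(x)\le r$.

By strict convexity, the closed ball of radius $r/2$ about $(x+o)/2$ lies in $B_r(o)\cup\{x\}$. It also contains $x$. Hence $A$ is two-sided with radius $r/2=\rho/8$. ∎

The $\sigma$-compactness of $S$ and $T$ was used only to make $A$ Borel. Given any classifier $A_0$, we may instead take $S=A_0^{-\epsilon}$ and $T=(A_0^C)^{-\epsilon}$. The result is a set $A$, two-sided with the same radius, that satisfies $A^\epsilon\subset A_0^\epsilon$ and $(A^C)^\epsilon\subset(A_0^C)^\epsilon$. Thus every classifier can be made two-sided without increasing its adversarial loss at any labeled point.

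### 4.3 Proof Outline for Lemmas 2 and 3

The room between the two unions of unit balls is measured by
$$\gamma=d_S^p+d_T^p-2\ge0 .$$
Near a point where $\gamma\approx\delta^p$, the relevant radial directions nearly agree, and they can differ in sign only in coordinates of size $O(\delta)$. We cover the boundary of $\{d_S\le1\}$ by boxes and round each box outward in just those coordinates. Upper faces go to one grid and lower faces go to a shifted grid. The rounding fits within the available room, and it prevents an upper face from closely confronting a lower face. This gives Lemma 2.

Now consider $\{d_E\ge h\}$. Its normals are convex combinations of normals to balls centered in $E$. By Lemma 2, no coordinate cancels in these combinations. For $p\ge2$, the second derivative of $|x|^p$ is a concave function of the absolute value of the first derivative, so Jensen's inequality produces a tangent ball in each combined direction.

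For $p<2$ this concavity fails, and the same construction gives only a new separated pair with a uniformly small gap. We finish that case with balls that are smoothed at a scale determined by the gap.

## 5 Addressing Measurability

If $A$ is Borel, then $A^\epsilon$ and $(A^C)^\epsilon$ are analytic and hence universally measurable. The classifiers in Theorem 1 therefore have a risk in the ordinary sense. Since they minimize (1) over all sets, they also minimize it over the Borel sets and over the universally measurable sets. Outer measure lets us dispense with measurability in the intermediate steps.

**Proof of Lemma 1.** Every set has a Borel hull, that is, a Borel superset whose measure is its outer measure. It follows that $\mathbb P_i^*$ is submodular and continuous along increasing sequences. The operation $A\mapsto A^\epsilon$ is monotone and commutes with unions, so
$$R^\epsilon(A\cup A')+R^\epsilon(A\cap A')\le R^\epsilon(A)+R^\epsilon(A').$$
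Consequently the excess risk $e=R^\epsilon-\inf R^\epsilon$ satisfies $e(A\cup A')\le e(A)+e(A')$.

If $A_n\uparrow A$, then $A_n^\epsilon\uparrow A^\epsilon$ and $(A^C)^\epsilon\subset(A_n^C)^\epsilon$. Hence $e(A)\le\liminf e(A_n)$. Exchanging the labels gives the same inequality for decreasing sequences.

Choose $A_n$ with $e(A_n)\le2^{-n}$. Then $e(\bigcup_{n\ge m}A_n)\le2^{1-m}$, so $A_*=\limsup A_n$ is a minimizer. By inner regularity, applied to the complements of Borel hulls, there are $\sigma$-compact sets $T\subset(A_*^\epsilon)^C$ and $S\subset A_*^{-\epsilon}$ with
$$\mathbb P_0(T^C)+\mathbb P_1(S^C)=R^\epsilon(A_*).$$
We have $S^\epsilon\subset A_*$ and $T^\epsilon\subset A_*^C$, so these sets are disjoint. If $S^\epsilon\subset A\subset(T^\epsilon)^C$, then $A^\epsilon\subset T^C$ and $(A^C)^\epsilon\subset S^C$. Thus $R^\epsilon(A)\le R^\epsilon(A_*)$. ∎

## 6 Alternative Models of Perturbations

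Part (a) of Theorem 1 holds for every norm, but part (b) does not. Give the set of norms on $\mathbb R^d$ the topology of uniform convergence on compact sets. It is an open subset of the complete space of seminorms, and hence a Baire space.

**Theorem 2.** *Let $\epsilon>0$. For each of the following norms, there is a distribution with $C^\infty$ densities for which no adversarial Bayes classifier is two-sided with any positive radius:*

*(a) the $\ell_1$ and $\ell_\infty$ norms, for $d\ge2$;*

*(b) every norm in a dense $G_\delta$ set consisting of smooth, strictly convex norms, for $d\ge3$.*

Here a norm is smooth if it is differentiable away from the origin. In particular, counterexamples occur arbitrarily close to the Euclidean norm when $d\geq 3$. The proof is in Appendix D. It also shows that, for fixed $d\ge2$, the best radius in Theorem 1(b) tends to zero as $p\to1$ or $p\to\infty$.

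## 7 Conclusion

In dimension at least two, every distribution has a two-sided adversarial Bayes classifier for $\ell_p$ perturbations exactly when $1<p<\infty$. In that range the radius is independent of the distribution and at worst polynomially small in the dimension. We do not claim that the power of $d$ is optimal. It also remains open to characterize all norms with this property. By Theorem 2, they form a meager set when $d\ge3$.

## Appendix A. Properties of the $\ell_p$ Distance

In Appendices A–C the norm is $\ell_p$ with $1<p<\infty$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$. Constants $C_\eta$ may also depend on $\eta$. Let $\alpha=\min(p,2)>1$. For $\tau\ge0$ define
$$\Phi_\tau(v)=\sum_i(v_i^2+\tau^2)^{p/2},\qquad \Phi=\Phi_0=\|\cdot\|^p,\qquad D(v,y)=\Phi(v+y)-\Phi(v)-\nabla\Phi(v)\cdot y,$$
$$\Omega(v,y)=\sum_iy_i^2(|v_i|+|y_i|)^{p-2},\qquad \Delta(v,w)=\Omega(v,w-v).$$
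A summand of $\Omega$ is zero when $y_i=0$. Note that $\Omega(v,-y)=\Omega(v,y)$.

**Lemma 4.**

1. *We have $\Phi_\tau(v+y)-\Phi_\tau(v)-\nabla\Phi_\tau(v)\cdot y\asymp\sum_iy_i^2(\tau+|v_i|+|y_i|)^{p-2}$. In particular $D\asymp\Omega$.*
2. *For $0<\lambda\le1$, we have $\lambda^{\max(p,2)}\Omega(v,y)\le\Omega(v,\lambda y)\le\lambda^\alpha\Omega(v,y)$. Also $\Omega(v,y+y')\lesssim\Omega(v,y)+\Omega(v,y')$.*
3. *For each $i$, either $|w_i-v_i|\le|v_i|/2$ or $|w_i-v_i|^p\lesssim\Delta(v,w)$.*
4. *We have $\Delta(v,w)\asymp\Delta(w,v)$ and $\Delta(u,w)\lesssim\Delta(u,v)+\Delta(v,w)$.*
5. *If $\|v+w\|\ge2$, then $\Delta(v,w)\lesssim\Phi(v)+\Phi(w)-2$.*
6. *For $\eta>0$, we have $|\Phi(w+y)-\Phi(w)-\nabla\Phi(v)\cdot y|\le\eta\Delta(v,w)+C_\eta\Omega(v,y)$.*

**Proof.** For parts 1–4 it suffices to consider one coordinate.

(1) The second derivative of $(x^2+\tau^2)^{p/2}$ is comparable to the locally integrable function $(\tau+|x|)^{p-2}$. So the remainder is comparable to
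$$y^2\int_0^1(1-t)(\tau+|v+ty|)^{p-2}\,dt .$$
If $|y|\le(\tau+|v|)/2$, then $\tau+|v+ty|\asymp\tau+|v|+|y|$. Otherwise scale so that $|y|=1$. Then $|v|\le2$ and $|v+ty|\le\tau+|v+ty|\le3$. Either bound gives an integral comparable to $1$, because $p>1$.

(2) The logarithmic derivative of $y^2(|v|+y)^{p-2}$ with respect to $\log y$ lies between $2$ and $p$. This gives monotonicity in $|y|$ and the scaling bounds, and these imply the last inequality.

(3) If $|y|>|v|/2$, then $\Omega(v,y)\asymp|y|^p$.

(4) The first claim follows from $|v|+|w-v|\asymp|v|+|w|$. For the second, we show
$$\Omega(u,y)\lesssim\Omega(v,y)+\Delta(v,u).$$
If $|u-v|\le(|v|+|y|)/2$, then $|u|+|y|\asymp|v|+|y|$. Otherwise $\Omega(u,y)\le(3|u-v|)^p\asymp\Delta(v,u)$. Now take $y=(w-v)-(u-v)$ and use part 2.

(5) Let $m=(v+w)/2$ and $u=(w-v)/2$. Then
$$\Phi(v)+\Phi(w)-2\Phi(m)=D(m,u)+D(m,-u)\asymp\Delta(v,w),$$
and $\Phi(m)\ge1$.

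(6) The left side is $|\psi(y)-\psi(0)|$, where $\psi(y)=D(v,w-v+y)$ is convex and nonnegative. By convexity, for $0<\lambda\le1$,
$$|\psi(y)-\psi(0)|\le\max_\pm\big(\psi(\pm y)-\psi(0)\big)\le\lambda\max_\pm\psi(\pm y/\lambda).$$
Apply parts 1 and 2, with $\lambda$ small. ∎

The next lemma shows that, up to a small fraction of the gap $\gamma=d_S^p+d_T^p-2$, the two distance functions have opposite linear parts.

**Lemma 5.** *Let $S,T$ be a separated pair, let $s\in S$ be nearest to $z$, and put $w=z-s$. For all $y$ and all $\eta>0$,*
$$\big|d_S^p(z+y)-d_S^p(z)-\nabla\Phi(w)\cdot y\big|+\big|d_T^p(z+y)-d_T^p(z)+\nabla\Phi(w)\cdot y\big|\le\eta\gamma(z)+C_\eta\Omega(w,y).\tag{2}$$
*In particular, the right side bounds $|\gamma(z+y)-\gamma(z)|$. If $s'\in S$ is nearest to $z+y$, then*
$$\Delta(w,z+y-s')\lesssim\gamma(z)+\Omega(w,y).\tag{3}$$

**Proof.** Let $t,t'\in T$ be nearest to $z$ and $z+y$, respectively. Put
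$$u=t-z,\qquad u'=t'-z-y,\qquad w'=z+y-s',\qquad X=\gamma(z)+\Omega(w,y).$$
Lemma 4(5) gives $\Delta(w,u)\lesssim\gamma(z)$. Lemma 4(6) then gives $\Phi(w+y)+\Phi(u-y)-2\lesssim X$.

We have $\Phi(w')\le\Phi(w+y)$ and $\Phi(u')\le\Phi(u-y)$. Both $w'+(u-y)=t-s'$ and $(w+y)+u'=t'-s$ have norm at least $2$. Hence Lemma 4(5) gives
$$\Delta(w',u-y)+\Delta(w+y,u')\lesssim X .$$
By Lemma 4(2) and 4(4), $\Delta(w,w')+\Delta(w,u')\lesssim X$. This proves (3). Finally,
$$\Phi(w')-\Phi(w'-y)\le d_S^p(z+y)-d_S^p(z)\le\Phi(w+y)-\Phi(w),$$
$$\Phi(u')-\Phi(u'+y)\le d_T^p(z+y)-d_T^p(z)\le\Phi(u-y)-\Phi(u).$$
Apply Lemma 4(6) to the four outer expressions, with base point $w$ and a small multiple of $\eta$. This proves (2). ∎

## Appendix B. Proof of Lemma 2

### B.1 Construction of $E$

We will choose $\theta\in(0,1)$ and then $M\ge2$, both depending only on $p$. Until they are chosen, all implied constants are independent of them. For $\delta\in\{1,\frac12,\frac14,\dots\}$, set
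$$\kappa=\frac{\theta}{p\,d\,(2M)^{p-1}},\qquad G_\delta^+=\kappa\delta\,\mathbb Z,\qquad G_\delta^-=\kappa\big(\tfrac13+\delta\mathbb Z\big).$$
Since $2^n/3$ is at distance $1/3$ from $\mathbb Z$,
$$\operatorname{dist}(G^+_\delta,G^-_{\delta'})\ge\kappa\min(\delta,\delta')/3.\tag{4}$$

Take a point $z$ with $d_S(z)=1$ and a nearest point $s\in S$, and put $w=z-s$. Take a dyadic $\delta$ as above such that
$$\delta^p\le\gamma(z),\qquad\text{and}\qquad\gamma(z)\le(2\delta)^p\ \text{ if }\delta<1 .$$
A *box* with data $(z,s,\delta)$ is a product $Q=\prod_iI_i$ of closed intervals in which each coordinate is of one of two types.

- *Plain:* $|w_i|\ge M\delta$, and $I_i$ has endpoints $s_i$ and $z_i$.
- *Rounded:* $|w_i|\le M\delta$, and $I_i$ is obtained from the interval with endpoints $s_i,z_i$ by moving each end outward by at most $\kappa\delta$. Its upper end lies in $G_\delta^+$ and its lower end lies in $G_\delta^-$.

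Let $E$ be the union of $\{d_S\le1\}$ and all boxes. Every $z$ with $d_S(z)=1$ and $\gamma(z)>0$ lies in some box.

The set $E$ is closed. Indeed, consider a convergent sequence of points in boxes. If $\delta\to0$ along a subsequence, the limit lies in $\{d_S\le1\}$. Otherwise pass to a subsequence on which $\delta$ and the coordinate types are constant, and on which $z$, $s$ and the endpoints converge. All the defining conditions are closed, so the limit lies in a box.

**Lemma 6.** *If $\theta$ is small enough, every point $a$ of a box with $d_S(a)\ge1$ satisfies the following.*

1. $\Omega(w,a-z)+|\nabla\Phi(w)\cdot(a-z)|\lesssim\theta\delta^p$.
2. *$d_T(a)\ge1$ and $\gamma(a)\ge\gamma(z)/4$.*
3. *If $a_i$ is the upper end of $I_i$, then $w_i\ge-\delta$. If it is the lower end, then $w_i\le\delta$.*

**Proof.** Let $\bar a_i$ be the point between $s_i$ and $z_i$ that is closest to $a_i$. The vector $g=a-\bar a$ is supported on rounded coordinates, and $|g_i|\le\kappa\delta$. The choice of $\kappa$ gives
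$$\sum_i|g_i|(|w_i|+|g_i|)^{p-1}\le\theta\delta^p/p,\qquad \Phi(\bar a-s)\ge\Phi(a-s)-\theta\delta^p\ge1-\theta\delta^p.$$
Since $\Phi(w)=1$, it follows that
$$\sum_i|w_i|^{p-1}|\bar a_i-z_i|\le\sum_i\big(|w_i|^p-|\bar a_i-s_i|^p\big)\le\theta\delta^p.\tag{5}$$
For every $y$,
$$\Omega(w,y)+|\nabla\Phi(w)\cdot y|\lesssim\sum_i|y_i|(|w_i|+|y_i|)^{p-1}.$$
Apply this to $g$ and to $\bar a-z$, noting that $|\bar a_i-z_i|\le|w_i|$. Lemma 4(2) gives part 1.

Since $d_T^p(z)=1+\gamma(z)$, part 1 and (2) with $\eta=1/2$ show that both $d_T^p(a)-1$ and $\gamma(a)$ are at least $\gamma(z)/2-C\theta\delta^p$. Choosing $\theta$ with $C\theta\le1/4$ gives part 2.

If $a_i$ is the upper end and $w_i<0$, then $\bar a_i=s_i$, and (5) gives $|w_i|^p\le\theta\delta^p$. The lower end is treated in the same way. ∎

Fix such a $\theta$. By part 2, $E\subset\{d_T\ge1\}$.

### B.2 Main Argument

Let $h=d_E(b)\in(0,h_0]$. Suppose that $a,a'\in E$ are nearest to $b$ and that $(a_i-b_i)(a_i'-b_i)<0$. Because $E\supset\{d_S\le1\}$, we have
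$$d_S\ge1\quad\text{on }\overline{B_h(b)}.\tag{6}$$

If $a$ lies in a box, choose one, with data $(z,s,\delta)$. Otherwise $d_S(a)=1$ and $\gamma(a)=0$. In that case put $z=a$ and $\delta=0$, and let $s\in S$ be nearest to $z$. In both cases put $w=z-s$. Define $z',s',\delta',w'$ in the same way for $a'$.

We may assume that $\delta\le\delta'$. We treat the case $a_i<b_i<a_i'$, since the other case only exchanges upper and lower ends. If $\delta>0$, minimality of the distance forces $a_i$ to be the upper end of its interval and $a'_i$ to be the lower end of its interval. We will prove that
$$\delta>0,\qquad |a_i-a_i'|\lesssim h^{1/q}\delta,\qquad\text{and coordinate $i$ is rounded in both boxes.}\tag{7}$$
By (4), this implies $\kappa\lesssim h^{1/q}$. That is impossible if $h_0$ is a small enough multiple of $\kappa^q$, which proves the lemma.

If $\delta=1$, then $\delta'=1$. Every coordinate is rounded, because $w,w'$ are unit vectors and $M\ge2$. Also $|a_i-a_i'|\le2h$, so (7) holds. From now on let $\delta<1$, so that $\gamma(z)\lesssim\delta^p$.

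**Step 1: the two nearest points are close.** Put $L(x)=\nabla\Phi(w)\cdot(x-z)$. By (2),
$$L(x)\lesssim\delta^p+\Omega(w,x-z)\ \text{ if }d_T(x)\ge1,\qquad -L(x)\lesssim\delta^p+\Omega(w,x-z)\ \text{ if }d_S(x)\ge1.\tag{8}$$
Let $v=(b-a)/h$, $v'=(b-a')/h$ and $x_0=b-hw$. By (6), $d_S(x_0)\ge1$. We have $x_0-a=h(v-w)$ and $x_0-a'=h(v'-w)$. Since $v,v',w$ are unit vectors,
$$L(a)-L(x_0)=hD(w,v-w),\qquad L(a')-L(x_0)=hD(w,v'-w).$$

We know that $\Omega(w,a-z)\lesssim\delta^p$, by Lemma 6(1) or because $a=z$. The first identity and (8) therefore give
$$h\Delta(w,v)\lesssim\delta^p+h^\alpha\Delta(w,v).$$
Since $\alpha>1$, the last term can be absorbed when $h_0$ is small. Thus $h\Delta(w,v)\lesssim\delta^p$, and hence $\Omega(w,x_0-z)\lesssim\delta^p$. The second identity and (8) now give $h\Delta(w,v')\lesssim\delta^p+h^\alpha\Delta(w,v')$. Absorbing again, we obtain
$$h\Delta(v,v')\lesssim\delta^p,\qquad\Omega(w,a'-z)\lesssim\delta^p.\tag{9}$$

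As $v\ne v'$, this forces $\delta>0$. Since $v_i$ and $v_i'$ have opposite signs, Lemma 4(3) gives $|v_i-v_i'|\lesssim h^{-1/p}\delta$. Multiplying by $h$ gives the inequality in (7).

**Step 2: the coordinate is rounded.** Lemma 6(2), Lemma 5 at $z$, and (9) give
$$\delta'^{\,p}\le\gamma(z')\le4\gamma(a')\lesssim\delta^p .$$
Let $s''\in S$ be nearest to $a'$. Applying (3) at $z$ and at $z'$ yields
$$\Delta(w,a'-s'')+\Delta(w',a'-s'')\lesssim\delta^p .$$
So $\Delta(w,w')\lesssim\delta^p$, and by Lemma 4(3),
$$|w_i-w_i'|\le|w_i|/2+C\delta .$$

Lemma 6(3) gives $w_i\ge-\delta$ and $w_i'\le\delta'\lesssim\delta$. If $w_i>0$, the last display gives $w_i/2\le w_i'+C\delta\lesssim\delta$. In all cases, then, $|w_i|\lesssim\delta$, and consequently $|w'_i|\lesssim\delta$.

Write these bounds as $|w_i|,|w_i'|\le C_1\delta$, where $C_1$ does not depend on $M$. Choose $M>\max(2,C_1)$. Then $|w_i|<M\delta$ and $|w_i'|<M\delta'$, so coordinate $i$ is rounded in both boxes. This proves (7) and Lemma 2. ∎

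## Appendix C. Proof of Lemma 3

### C.1 Normals and Tangent Balls

The first lemma is a form of the Fritz John multiplier rule.

**Lemma 7.** *Let $N$ be closed, let $x\notin N$, and let $b\in N$ be nearest to $x$. Suppose that near $b$ the set $N^C$ coincides with $\bigcup_{j\in J}\{f_j<0\}$. Assume that $J$ is a compact metric space, that each $f_j$ is convex, and that $f_j(y)$ and $\nabla f_j(y)$ are jointly continuous in $(j,y)$. Let*
$$K=\operatorname{conv}\{-\nabla f_j(b):f_j(b)=0\}.$$
*If $0\notin K$, then $\nabla\Phi(v)\in K$ for some positive multiple $v$ of $x-b$.*

**Proof.** The set $K$ is compact. It is nonempty because $b$ is a limit of points of $N^C$.

Suppose that $\xi\cdot y<0$ for all $\xi\in K$. We claim that $b+ty\in N$ for small $t>0$. Otherwise $f_{j_k}(b+t_ky)<0\le f_{j_k}(b)$ for some $t_k\downarrow0$, and convexity gives $\nabla f_{j_k}(b)\cdot y<0$. A limit point $j$ of the $j_k$ then has $f_j(b)=0$ and $-\nabla f_j(b)\cdot y\ge0$, a contradiction.

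Since $b$ is nearest to $x$, the claim gives $\nabla\Phi(x-b)\cdot y\le0$. Because $0\notin K$, such vectors $y$ are dense in the polar cone of $K$, and the cone generated by $K$ is closed. By the bipolar theorem, this cone contains the nonzero vector $\nabla\Phi(x-b)$. Homogeneity of $\nabla\Phi$ finishes the proof. ∎

**Lemma 8.** *For every $C_0$ there is $\beta=\beta(p,C_0)>0$ such that $\nabla\Phi(v)\cdot y\le C_0\Omega(v,y)$ implies $\|y-\beta v\|\ge\beta\|v\|$.*

**Proof.** By Lemma 4(1) and 4(2), for $\beta\le 1$,
$$\beta\big(\Phi(v-y/\beta)-\Phi(v)\big)=\beta D(v,-y/\beta)-\nabla\Phi(v)\cdot y\ge(c\beta^{1-\alpha}-C_0)\,\Omega(v,y).$$
The right side is nonnegative for small $\beta$. ∎

### C.2 Main Argument

For $p<2$ we need the following special case, which is proved in Section C.3.

**Lemma 9.** *Let $1<p<2$. There is $\zeta=\zeta(p)\in(0,1/2]$ with the following property. Suppose that a separated pair satisfies $d_S\le1+\zeta$ on $\{d_S=d_T\}$. Then there is a closed set $N$ of reach at least $c\,d^{-1/p}$ with $\{d_T\le1\}\subset N\subset\{d_S\ge1\}$.*

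Now let $S,T$ be any separated pair. Put $h=h_0/2$ and $\mu=d^{-1/(p(p-1))}$, and let $r\in[0,h]$ be chosen below. Lemma 2 and Remark 1 give a closed set $E$ that has the orthant property at distance $h$ and satisfies
$$\{d_S\le1-h+r\}\subset E\subset\{d_T\ge1+h-r\}.$$
Therefore $N_0=\{d_E\ge h\}$ satisfies
$$\{d_T\le1-r\}\subset N_0\subset\{d_S\ge1+r\}.\tag{10}$$

Let $x\notin N_0$ and let $b\in N_0$ be nearest to $x$. Then $d_E(b)=h$. Apply Lemma 7 to the functions
$$f_a(y)=h\big(\Phi((a-y)/h)-1\big),\qquad a\in E\cap\overline{B_{2h}(b)}.$$
The unit vectors $(a-b)/h$ with $f_a(b)=0$ lie in one closed orthant, so $0\notin K$. We obtain finitely many such unit vectors $v^k$, convex weights $\pi_k$, and a positive multiple $v$ of $x-b$ with $\nabla\Phi(v)=\sum_k\pi_k\nabla\Phi(v^k)$. There is no cancellation in any coordinate, so
$$|v_i|^{p-1}=\sum_k\pi_k|v^k_i|^{p-1}.\tag{11}$$
Since $\sum_i|v_i^k|^{p-1}\ge1$, Hölder's inequality gives $1\le\sum_i|v_i|^{p-1}\le d^{1/p}\|v\|^{p-1}$. That is, $\|v\|\ge\mu$.

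If $b+hy\in N_0$, then $\Phi(v^k-y)\ge1=\Phi(v^k)$, so $\nabla\Phi(v^k)\cdot y\le D(v^k,-y)$. Averaging gives
$$\nabla\Phi(v)\cdot y\lesssim\sum_k\pi_k\Omega(v^k,y)\qquad\text{whenever }b+hy\in N_0.\tag{12}$$

**The case $p\ge2$.** Take $r=0$ and $N=N_0$. By (11) and Jensen's inequality, $\sum_k\pi_k|v_i^k|^{p-2}\le|v_i|^{p-2}$. Hence the right side of (12) is at most $C\Omega(v,y)$. By Lemma 8, $N$ misses the open ball of radius $h\beta\|v\|$ about $b+h\beta v$. Its reach is therefore at least $\beta h\mu\gtrsim d^{-(p+1)/(p-1)}$.

**The case $p<2$.** Now $\Omega(v^k,y)\le\|y\|^p$. Put $n=v/\|v\|$ and $n^*=\nabla\Phi(n)/p$. The vector $n^*$ has dual norm one, and $n^*\cdot n=1$. Rescaling (12) gives
$$n^*\cdot y\le C(\mu h)^{1-p}\|y\|^p\qquad\text{whenever }b+y\in N_0,$$
where $C$ does not depend on $r$. Choose $r=c\mu h$ with $c\leq 1$ so small that $C(\mu h)^{1-p}(5r)^p\le2\zeta r$.

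We claim that $o=b+2(1+\zeta)rn$ satisfies $d_{N_0}(o)\ge2r$. Indeed, suppose that $b+y\in N_0$ is at distance less than $2r$ from $o$. Then $\|y\|\le5r$, and so
$$\|o-b-y\|\ge2(1+\zeta)r-n^*\cdot y\ge2r,$$
a contradiction.

Put $T_1=N_0$ and $S_1=\{d_{N_0}\ge2r\}$. These sets are at distance at least $2r$, and $S_1\supset\{d_S\le1-r\}$ by (10). A point $x$ equidistant from them lies in neither. It therefore lies on the segment from $b\in T_1$ to $o\in S_1$ constructed above, which gives $d_{S_1}(x)\le(1+\zeta)r$.

Lemma 9, applied at scale $r$, gives a closed set $N$ with
$$\{d_T\le1\}\subset\{d_{T_1}\le r\}\subset N\subset\{d_{S_1}\ge r\}\subset\{d_S\ge1\}$$
and with reach at least $c\,r\,d^{-1/p}$. This is the required bound, since
$$q+\frac1{p(p-1)}+\frac1p=\frac{p+1}{p-1}.\qquad∎$$

### C.3 Proof of Lemma 9

Since $p<2$, we have $\Phi\le\Phi_\tau\le\Phi+d\tau^p$. Consider the pairs $j=(z,s)$ such that $d_S(z)=d_T(z)$ and $s\in S$ is nearest to $z$. For such a pair,
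$$d_S^p(z)=d_T^p(z)=1+\gamma(z)/2,\qquad\gamma(z)\le6\zeta .$$
Put $w=z-s$ and $\tau=(\gamma(z)/d)^{1/p}$. For a constant $\lambda=\lambda(p)\le1/16$ to be fixed shortly, define
$$f_j(x)=\lambda\Big[\Phi_\tau\Big(w+\frac{x-z}\lambda\Big)-\Phi(w)-2\gamma(z)\Big],\qquad N^C=\{d_S<d_T\}\cup\bigcup_j\{f_j<0\}.$$
The set $N$ is closed and is contained in $\{d_S\ge1\}$. If $\gamma(z)>0$, then $f_j(z)<0$.

**Step 1: the added sets fit in the gap.** Suppose that $f_j(x)\le0$. Write
$$y=x-z,\qquad L=\nabla\Phi(w)\cdot y,\qquad W=\lambda D(w,y/\lambda).$$
Since $\Phi\le\Phi_\tau$, we have $L\le2\lambda\gamma(z)-W\le\gamma(z)/8-W$. By Lemma 4, $\Omega(w,y)\lesssim\lambda^{p-1}W$. We can therefore fix $\lambda$ so that the left side of (2) is at most $\gamma(z)/8+W/2$. Then
$$d_T^p(x)\ge1+\tfrac14\gamma(z)+\tfrac12W,\qquad d_T^p(x)-d_S^p(x)\ge\tfrac32W-\tfrac38\gamma(z).\tag{13}$$
If $f_j(x)<0$, then $\gamma(z)>0$ or $y\ne0$, so the first inequality gives $d_T(x)>1$. We also have $d_T>1$ on $\{d_S<d_T\}$. Hence $\{d_T\le1\}\subset N$.

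If $f_j(x)\le0$ and $x\in N$, the second inequality gives $W\le\gamma(z)/4$. It follows that
$$|\gamma(x)-\gamma(z)|\le\gamma(z)/4,\qquad\Omega(w,y)\le\Omega(w,y/\lambda)\lesssim\gamma(z).\tag{14}$$

It remains to bound the reach. Let $x\notin N$ and let $b\in N$ be nearest to $x$.

**Step 2: the case $d_S(b)=d_T(b)$.** Here $\gamma(b)=0$, since otherwise $f_j(b)<0$ for a pair with $z=b$. So the nearest points $s\in S$ and $t\in T$ are both at distance $1$ from $b$. Strict convexity gives $s-b=b-t$.

Since $\overline{B_1(t)}\subset N$, we have $\|x-b\|\le\|x-t\|-1$. Equality thus holds in the triangle inequality, and $x-b$ is a positive multiple of $b-t=s-b$. The ball $B_1(s)$ misses $N$, so the reach condition holds at $b$ with radius $1$.

**Step 3: the case $d_S(b)>d_T(b)$.** The sets $\{f_j\le0\}$ lie within a uniformly bounded distance of their points $z$. Near $b$, therefore, $N^C$ is the union of the sets $\{f_j<0\}$ over a compact set of pairs. The functions $f_j$ and their gradients are jointly continuous, also at $\tau=0$, because $|\partial_i\Phi_\tau(u)|\le p|u_i|^{p-1}$.

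Call $j$ *active* if $f_j(b)=0$. For an active pair put $u=w+(b-z)/\lambda$, so that $\nabla f_j(b)=\nabla\Phi_\tau(u)$. Let $s_b\in S$ be nearest to $b$, and put $w_b=b-s_b$. By (14), (3) and Lemma 4(4), every active pair satisfies
$$d\tau^p=\gamma(z)\asymp\gamma(b)\lesssim\zeta,\qquad\Delta(w_b,u)\lesssim\gamma(b).\tag{15}$$

For small $\zeta$ we have $1\le\|w_b\|\le3$, since $d_S^p(b)\le 2+\gamma(b)$. Hölder's inequality gives
$$\|y\|^2\le\Omega(w_b,y)\,(\|w_b\|+\|y\|)^{2-p}\qquad\text{for all }y.$$
So we can fix $\zeta=\zeta(p)$ such that (15) forces $\|u-w_b\|\le1/8$ and $\gamma(z)\le1/8$. By convexity,
$$\nabla\Phi_\tau(u)\cdot w_b\ge\Phi_\tau(u)-\Phi_\tau(u-w_b)\ge\Phi(u)-\Phi(u-w_b)-\gamma(z)\ge\tfrac12.\tag{16}$$

Thus $0\notin K$ in Lemma 7. We obtain finitely many active pairs, with values $u^k,\tau_k$, together with convex weights $\pi_k$ and a positive multiple $v$ of $x-b$, such that
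$$\nabla\Phi(v)=-\sum_k\pi_k\nabla\Phi_{\tau_k}(u^k).$$
By (16), $\|v\|\gtrsim1$. Also $|v_i|\le\max_l|u_i^l|$ for each $i$. By (15) and Lemma 4(3) and 4(4), for all $k,l,i$,
$$|u_i^l|\le\tfrac32|u_i^k|+C\gamma(b)^{1/p}\lesssim d^{1/p}\big(|u_i^k|+\tau_k\big).$$
Hence there is $\sigma=c\,d^{-1/p}\le1$ such that
$$\tau_k+|u_i^k|\ge\sigma|v_i|\qquad\text{for all }k,i.\tag{17}$$

Now let $b+\lambda y\in N$. Then $\Phi_{\tau_k}(u^k+y)\ge\Phi_{\tau_k}(u^k)$ for each $k$. Lemma 4(1), inequality (17) and $p<2$ give
$$-\nabla\Phi_{\tau_k}(u^k)\cdot y\lesssim\sum_iy_i^2\big(\tau_k+|u_i^k|+|y_i|\big)^{p-2}\le\Omega(\sigma v,y).$$
Averaging and multiplying by $\sigma^{p-1}\le1$, we obtain $\nabla\Phi(\sigma v)\cdot y\lesssim\Omega(\sigma v,y)$. By Lemma 8, $N$ misses the open ball about $b+\lambda\beta\sigma v$ of radius $\lambda\beta\sigma\|v\|\gtrsim d^{-1/p}$. ∎

## Appendix D. Proof of Theorem 2

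Rescale so that $\epsilon=1$. For $0<r\le1$, an *$r$-obstacle* for a norm is a pair of finite sets $S,T$ such that

- (O1) $\|s-t\|>2$ for all $s\in S$ and $t\in T$;
- (O2) $d_S(o)<1+r$ and $d_T(o)<1+r$ whenever $\|o\|\le r$.

Condition (O2) says that every closed $r$-ball containing the origin meets both $\{d_S<1\}$ and $\{d_T<1\}$. By compactness, both conditions survive small changes of the points and of the norm.

### D.1 From Obstacles to Distributions

Suppose that a norm has a $1/n$-obstacle $S_n,T_n$ for every $n$. Translate the $n$th obstacle by a vector $x_n$, so that distinct obstacles are at distance at least $10$. Let the densities of $\mathbb P_1$ and $\mathbb P_0$ be sums of smooth bumps centered at the points of the sets $S_n+x_n$ and $T_n+x_n$, respectively. These sums are locally finite. By (O1), the bumps can be made so narrow that points in the two supports are always more than $2$ apart.

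The set $(\operatorname{supp}\mathbb P_1)^1$ has risk zero, and hence so does every minimizer $A$. The points $x$ with $\overline{B_1(x)}\subset A$ are then dense in $\operatorname{supp}\mathbb P_1$. It follows that $B_1(s+x_n)\subset A$ for all $s\in S_n$. Likewise $B_1(t+x_n)\subset A^C$ for all $t\in T_n$.

By (O2), every closed ball of radius $1/n$ containing $x_n$ meets both $A$ and $A^C$. Thus $A$ is not two-sided with any positive radius. It remains to construct the obstacles.

### D.2 The $\ell_\infty$ and $\ell_1$ Norms

**The $\ell_\infty$ norm.** We arrange four squares in a pinwheel. Let $\beta=r/3$ and set
$$s=(1+2\beta)e_1+(1-\beta)e_2,\qquad t=-(1-\beta)e_1+(1+2\beta)e_2 .$$
Then
$$\|s\pm t\|_\infty=2+\beta,\qquad\|s-re_1\|_\infty=\|t-re_2\|_\infty=1-\beta.\tag{18}$$
Every closed $r$-ball containing the origin contains one of $\pm re_1$ and one of $\pm re_2$. Hence $S=\{\pm s\}$ and $T=\{\pm t\}$ form an $r$-obstacle.

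**The $\ell_1$ norm.** Let $\beta=r/(2d)$ and set
$$S=\{\pm(e_1+\beta e_j):j\ge2\},\qquad T=\{\pm(e_2-\beta e_1)\}\cup\{\pm(e_2+\beta e_j):j\ge3\}.$$
All these points have norm $1+\beta$, and every distance between $S$ and $T$ is $2$ or $2+2\beta$.

If $\|o\|\le r/2$, then $d_S(o),d_T(o)\le1+\beta+r/2<1+r$. If $r/2\le\|o\|\le r$, then $|o_j|\ge\beta$ for some $j$. Each of $S$ and $T$ contains a point whose $j$th coordinate has the sign of $o_j$ and absolute value at least $\beta$. Its distance from $o$ is at most $1+\beta+r-2\beta<1+r$. Thus (O2) holds. Multiplying $S$ and $T$ by a factor slightly greater than one gives (O1) as well.

By stability, these are also $r$-obstacles for $\ell_p$ when $p$ is close enough to $\infty$ or to $1$, respectively. Applying the argument of Section D.1 to a single obstacle proves the last assertion of Section 6.

### D.3 Generic Norms

Let $d\ge3$ and $Q=[-1,1]^2\times\{0\}^{d-2}$. Consider a norm whose unit ball is $K_0+\sigma Q$, where $K_0$ is a strictly convex symmetric body and $\sigma>0$. Such norms are dense among all norms.

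Let $k$ be the unique point of $K_0$ with largest last coordinate. With $s,t$ as in (18) and $0\le\eta<1$, put
$$S=\{\pm\sigma s-(1-\eta)k\},\qquad T=\{\pm\sigma t+(1-\eta)k\}.$$
When $\eta=0$, the closed unit balls about $S$ lie in $\{x_d\le0\}$ and meet $\{x_d=0\}$ in the squares $\sigma(\pm s+Q)$. Those about $T$ lie in $\{x_d\ge0\}$ and meet that hyperplane in $\sigma(\pm t+Q)$. By (18), the two families are disjoint. So (O1) holds for $\eta=0$, and hence for small $\eta>0$.

For $\eta>0$, the point $(1-\eta)k$ is interior to $K_0$, so each of these squares lies in the interior of the corresponding ball. Any closed $r$-ball containing the origin contains a translate of $r\sigma Q$ through the origin. It therefore contains one of $\pm r\sigma e_1$ and one of $\pm r\sigma e_2$. By (18), these points lie in $\sigma(\pm s+Q)$ and $\sigma(\pm t+Q)$, respectively. This proves (O2).

Thus, for each $n$, the norms with a $1/n$-obstacle form a dense open set.

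Finally, smooth strictly convex norms form a dense $G_\delta$ set, as in Klee (1959). Strict convexity is a dense property, since one can add a small multiple of the Euclidean norm. It is a $G_\delta$ property, since the strict triangle inequality on a compact set of linearly independent pairs is an open condition. Passing to the dual norm is a homeomorphism that exchanges strict convexity and smoothness.

The intersection of all these sets is a dense $G_\delta$ by Baire's theorem, and Section D.1 applies to each of its members. ∎
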